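# A Minimax Theory for Adaptive Data Analysis under Limited Gaussianity

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive data analysis, each query to a data set may be chosen after seeing the earlier answers. When the queries are jointly Gaussian with variance at most $\sigma^2$, the minimax squared error for $k$ queries is of order $\sqrt k\,\sigma^2$. We ask how much of the joint Gaussianity this rate needs. Assuming only that every $m$ queries are jointly Gaussian, we prove that the minimax risk is of order
$$\frac{k\sigma^2}{m\log(1+\sqrt k/m)}$$
for all $k$ and $m$. Thus $m\gtrsim\sqrt k$ is necessary and sufficient for the $\sqrt k$ rate. Below this threshold we also find the constant: the risk is $(1+o(1))k\sigma^2/(m\log(k/m^2))$, and independent Gaussian noise is asymptotically optimal among all estimators. In the same regime, every additional round of adaptivity changes the rate. The upper bound combines a subsampling inequality with sequential ridge prediction. The lower bound hides a path of increasingly strong signals in a tree of exactly $m$-wise independent Gaussian variables.

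## 1 Introduction

Analysts seldom fix all their questions before they see any results. A statistic chosen in the light of earlier answers can therefore lie much farther from its population value than its variance suggests. Randomizing the answers limits this effect, at some cost in accuracy.

Wang, Lei and Fienberg (2016) formulated this tradeoff as a minimax game. For queries that form a Gaussian process with variances at most $\sigma^2$, they showed that the best noise-adding procedure has risk $\Theta(\sqrt k\sigma^2)$, matching an upper bound of Russo and Zou (2020). They also found that an adversary who adapts only once is, up to a constant, as harmful as one who adapts at every step.

Their assumption concerns arbitrarily many statistics at once, whereas normal approximations are usually justified for a few statistics at a time. This leads to our question: *what is the minimax risk if only every $m$ queries are jointly Gaussian?* Both existing proofs of the upper bound use the Gaussian conditional law of a query given the whole history, which suggests that $m=k$ may be needed. On the other hand, the risk is only a second moment, so one might hope that $m=2$ is enough.

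We answer the question for every $m$. Specifically,

- we determine the minimax risk up to universal constants, and show that it is $O(\sqrt k\sigma^2)$ exactly when $m=\Omega(\sqrt k)$;
- for $m=o(\sqrt k)$, we show that it is $(1+o(1))k\sigma^2/(m\log(k/m^2))$, with a lower bound that holds for arbitrary estimators that see all the data;
- for $m\le\sqrt k$ and a fixed number $r$ of adaptive steps, we show that it has order $m(k/m^2)^{r/(r+1)}\sigma^2$.

Informally, take $\sigma=1$ and noise variance $w^2$. An adversary with $I\gg m$ nats of information about the data can locate $m$ uncorrelated queries with total squared error about $2I$, and no more. Each noisy answer to such a query is worth about $I/(mw^2)$ further nats. Her information therefore grows like $m\exp(k/(mw^2))$, and she can spend all of it on the last query. Balancing this quantity against $w^2$ gives the risk.

**Related work.** For bounded statistical queries on independent records, upper bounds come from differential privacy (Dwork et al., 2015; Bassily et al., 2016) and lower bounds from fingerprinting codes (Hardt and Ullman, 2014; Steinke and Ullman, 2015). See Lyu and Talwar (2024) and Gribelyuk et al. (2026) for later developments. Those guarantees use independence of the records. Like Wang et al., we make assumptions only on the law of the query values.

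The closest work without joint normality is on concentrated queries, introduced by Bassily and Freund (2016). Rapoport, Cohen and Stemmer (2025) showed that adding independent noise from a fixed distribution supports only about $n$ such queries on $n$ correlated records, against $n^2$ for independent records. Their hypothesis constrains one query at a time, as our case $m=1$ does. We know of no earlier result on intermediate amounts of joint structure.

Several of our tools have precedents. Bounding selection error by mutual information is the method of Russo and Zou. Our subsampling step is in the spirit of Maurey's empirical method (Pisier, 1981), and the prediction identity is standard in ridge regression (Zhdanov and Kalnishkan, 2013). Linear constructions of limited independence are classical (Alon, Babai and Itai, 1986). Benjamini, Gurel-Gurevich and Peled (2012) showed that $m$-wise independent percolation on a tree can contain an infinite open path at any positive density. We need a different, quantitative construction whose densities fall at the optimal rate. The lower bound also uses coset coding (Ozarow and Wyner, 1984), randomized coding against a power-limited jammer (Hughes and Narayan, 1987), and masking of queries as in Hardt and Ullman (2014).

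## 2 A Minimax Framework

The game has $k$ steps. At step $i$ an adversary selects a query $T_i$, and a player releases an estimate $A_i$ of its population value.

### 2.1 Notation, terminology, and assumptions

We write $a_{1:i}=(a_1,\dots,a_i)$. The norm $\|\cdot\|$ is Euclidean, and $\log$ is the natural logarithm.

- Queries are indexed by $\mathbb N$. We identify the data with the list of query values $X=(\phi_t)_{t\in\mathbb N}\sim\mathcal D$, and put $\mu_t=\mathbb E\phi_t$ and $\xi_t=\phi_t-\mu_t$.
- The player knows $X$ but not $\mathcal D$. His protocol $\mathcal A$ may take $A_i$ to be any measurable function of $X$, $T_{1:i}$ and a private random seed $\omega$. The *Gaussian mechanism* releases $A_i=\phi_{T_i}+Z_i$ with independent $Z_i\sim\mathcal N(0,w^2)$.
- The adversary knows $\mathcal D$ but not $X$. Her protocol $\mathcal W$ chooses $T_i$ from $A_{1:i-1}$ and her own seed. It is *$r$-step adaptive* if the steps are divided in advance into at most $r+1$ consecutive batches, and each query depends only on answers from earlier batches.

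Let $\mathbb D_m$ be the class of laws $\mathcal D$ that satisfy the following.

**(A$_m$)** For any $t_1,\dots,t_m$, the vector $(\phi_{t_1},\dots,\phi_{t_m})$ is normal, possibly degenerate.

**(B)** $\operatorname{Var}(\phi_t)\le\sigma^2$ for every $t$.

Assumption (A) of Wang et al. says that (A$_m$) holds for every $m$.

### 2.2 Problem Setup

The minimax risk is
$$F_{k,m}=\inf_{\mathcal A}\ \sup_{\mathcal D\in\mathbb D_m,\ \mathcal W}\ \max_{i\le k}\ \mathbb E(A_i-\mu_{T_i})^2 .$$
We write $F^{(r)}_{k,m}$ when $\mathcal W$ must be $r$-step adaptive, and throughout we set
$$\Lambda=k/m^2 .$$

Wang et al. fix $\mathcal D$ and require the player to add noise from a declared distribution. We allow every estimator, so we take a supremum over $\mathcal D$, which also replaces their richness assumption. Our upper bounds use the Gaussian mechanism and hold in both formulations.

## 3 Results

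We begin with a bounded number of adaptive steps, and then give the upper and lower bounds for full adaptivity. Complete proofs are in Appendix A.

### 3.1 $r$-Step Adaptivity

**Theorem 1 ($r$-step adaptivity).** *For every $r\ge1$ there are $c_r,C_r>0$ such that, whenever $m\le\sqrt k$,*
$$c_r\,m\Lambda^{r/(r+1)}\sigma^2\le F^{(r)}_{k,m}\le C_r\,m\Lambda^{r/(r+1)}\sigma^2 .$$

*Proof sketch.* Let $I$ be the adversary's information about the data. Under the Gaussian mechanism, one batch multiplies $I+m$ by at most $O(1+k\sigma^2/(mw^2))$. Iterating $r$ times and optimizing $w$ gives the upper bound. For the lower bound, each batch tells the adversary where to find queries with larger errors, which the next batch can read more quickly. See Appendix A.5.

**Remark (One step versus many).** For $r=1$ the rate is $\sqrt k\sigma^2$, whatever $m$ is. When $m=o(\sqrt k)$, each further step strictly increases the order of the risk. So the equivalence of 1-step and $k$-step adaptivity found by Wang et al. fails below the threshold.

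### 3.2 $k$-Step Adaptive Data Analysis: Upper Bound

**Theorem 2 (upper bound).** *For every $\delta>0$ there is $C_\delta$ such that the following holds. If $w^2\ge C_\delta\sigma^2$, then for every $\mathcal D\in\mathbb D_m$ and every adversary, the Gaussian mechanism satisfies*
$$\max_{i\le k}\mathbb E(A_i-\mu_{T_i})^2\le w^2+C_\delta\,m\sigma^2\exp\!\Big((1+\delta)\frac{k\sigma^2}{mw^2}\Big).$$

*Proof sketch.* Take $\sigma=1$. Consider $n\ge m$ consecutive queries, with error vector $\xi$ and covariance matrix $K$. The ridge form $\xi^\top(K+\frac nm\mathrm{Id})^{-1}\xi$ is at most the average chi-square statistic of $m$ of these queries. By (A$_m$), that average is controlled by the adversary's information, however the queries were selected. The ridge form in turn controls the error of predicting each answer from the earlier ones, and hence the information gained in the block. We iterate this bound over blocks. See Appendices A.1 and A.2.

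### 3.3 Minimax Lower Bound

**Theorem 3 (lower bound).**

(a) *There is a universal $c>0$ with $F_{k,m}\ge F^{(1)}_{k,m}\ge c\sqrt k\,\sigma^2$ for all $k$ and $m$.*

(b) *As $\Lambda\to\infty$, uniformly in $m$,*
$$F_{k,m}\ge(1-o(1))\frac{k\sigma^2}{m\log\Lambda}.$$

Part (a) is the bound of Wang et al., which we rederive for our class of players. Part (b) is new.

*Proof sketch.* Random means, names and signs for the queries reduce any player to one whose noise is independent of the errors. We then attach a block of variables to each internal node of a tree. The signs in a block encode a pointer to a child. Along the path defined by these pointers, the magnitudes are large: at a node whose address has $I$ nats, their squares are nearly $2I/m$. Nevertheless, any $m$ variables in the tree are exactly independent standard normals.

The adversary decodes one pointer after another. She uses the observed noise level to decide when to move on, so the player gains nothing by spreading his noise unevenly. The path ends at a query with a large error. See Appendices A.3, A.4 and A.6.

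**Theorem 4 (minimax risk).** *For all $k,m\ge1$, up to universal constants,*
$$F_{k,m}\asymp\frac{k\sigma^2}{m\log(1+\sqrt k/m)} .$$
*As $k/m^2\to\infty$, uniformly in $m$,*
$$F_{k,m}=(1+o(1))\frac{k\sigma^2}{m\log(k/m^2)} .$$

*Proof.* In Theorem 2 take $w^2=(1+2\delta)m\Lambda\sigma^2/\log\Lambda$. The second term is then $C_\delta m\sigma^2\Lambda^{(1+\delta)/(1+2\delta)}=o(w^2)$. Since $\delta$ is arbitrary, Theorem 3(b) gives the second claim. This also gives the first claim when $\Lambda$ exceeds a universal constant $\Lambda_0$.

For $\Lambda\le\Lambda_0$, the claimed order is $\sqrt k\sigma^2$, and the lower bound is Theorem 3(a). For the upper bound, note that $\mathbb D_m\subset\mathbb D_{m'}$ for $m'=\min\{m,\lceil\sqrt k\rceil\}\asymp\sqrt k$. Apply Theorem 2 with $m'$, $\delta=1$ and $w^2=C_\delta\sqrt k\sigma^2$. ∎

**Remark (Small $m$).** For fixed $m$ the risk is asymptotic to $k\sigma^2/(m\log k)$. Passing from marginal to pairwise normality therefore gains a factor of two and no more.

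## 4 Discussion

**Approximate normality.** Theorem 2 does not need exact normality. Suppose there is a positive semidefinite kernel $K$, with diagonal at most $\sigma^2$, such that for every list $S$ of $m$ queries the law of $\xi_S$ is at most $e^{bm}$ times $\mathcal N(0,K_S)$. The only change in the proof is that $bm$ is added to the mutual information in Lemma 5. The theorem then holds with a constant $C_{\delta,b}$. For fixed $b$, both the threshold and the leading constant survive.

**Richness.** For fixed $\varepsilon$, the hard instance in Appendix A.6 has $\exp(O(F_{k,m}/\sigma^2))$ nonconstant queries. The order of this exponent cannot be reduced, because with $N$ queries the exact answers have risk $O(\sigma^2\log 2N)$.

**What the player knows.** The lower bound uses the player's ignorance of $\mathcal D$, including its covariance. In particular, he cannot tell when two queries have the same error. The hard instance is also not built from averages of many independent records, so it does not conflict with the guarantees of differential privacy.

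## 5 Conclusion

The $\sqrt k$ rate needs joint normality of about $\sqrt k$ queries at a time. With less, the adversary's information compounds, and the risk is asymptotic to $k\sigma^2/(m\log(k/m^2))$. We have not determined the leading constant when $m\asymp\sqrt k$, or the minimax risk for a player who knows the covariance.

## A Technical proofs

By scaling, we take $\sigma=1$.

### A.1 The information gained from a block of queries

Here the player uses the Gaussian mechanism. Conditioning on the adversary's seed, we may assume that she is deterministic. Put
$$Y_i=A_i-\mu_{T_i}=\xi_{T_i}+Z_i,\qquad I_i=I(X;Y_{1:i}),$$
where $I(\cdot\,;\cdot)$ is mutual information. Then $T_i$ is a function of $Y_{1:i-1}$.

For a fixed list $S$ of queries, with repeats allowed, let $K_S$ be the covariance matrix of $\xi_S$. Let $Q_S=\xi_S^\top K_S^+\xi_S$, where $+$ denotes the pseudoinverse. When $S$ is random we substitute it into these definitions, so $K_S$ is never a conditional covariance. Almost surely, $\xi_S$ lies in the range of $K_S$ for all of the countably many lists $S$.

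**Lemma 5.** *If $S$ is a random list of $j\le m$ queries and $\varepsilon>0$, then*
$$\mathbb EQ_S\le(1+\varepsilon)\big(2I(X;S)+j/\varepsilon\big).$$

*Proof.* For fixed $S$, (A$_m$) shows that $Q_S$ is chi-square with at most $j$ degrees of freedom. Hence
$$\mathbb E\exp\big(Q_S/(2+2\varepsilon)\big)\le(1+1/\varepsilon)^{j/2}\le e^{j/(2\varepsilon)}.$$
Apply the Donsker–Varadhan inequality $\mathbb Ef(X,S)\le I(X;S)+\log\mathbb Ee^{f(X,S')}$, where $S'$ is a copy of $S$ independent of $X$. ∎

Since $\xi_t^2\le Q_{(t)}$, the case $j=\varepsilon=1$ gives
$$\mathbb EY_i^2=w^2+\mathbb E\xi_{T_i}^2\le w^2+2+4I(X;T_i).\tag{1}$$
Let $\hat Y_i$ be any function of $Y_{1:i-1}$. Given $X$ and $Y_{1:i-1}$, the law of $Y_i$ is $\mathcal N(\xi_{T_i},w^2)$. Its expected divergence from $\mathcal N(\hat Y_i,w^2)$ bounds $I(X;Y_i\mid Y_{1:i-1})$, so
$$I_i-I_{i-1}\le\frac{\mathbb E(\xi_{T_i}-\hat Y_i)^2}{2w^2}.\tag{2}$$
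With $\hat Y_i=0$, (1) and (2) show by induction that every $I_i$ is finite.

**Lemma 6 (subsampling).** *Let $n\ge m$ and $\nu=n/m$. Let $K$ be an $n\times n$ positive semidefinite matrix with diagonal at most 1, and let $y$ lie in its range. If $P$ is a uniformly random $m$-subset of $\{1,\dots,n\}$, then*
$$y^\top(K+\nu\,\mathrm{Id})^{-1}y\le\mathbb E_P\,y_P^\top K_P^+y_P .$$

*Proof.* The subvector $y_P$ lies in the range of the principal submatrix $K_P$. So for every $b\in\mathbb R^n$,
$$y_P^\top K_P^+y_P\ge2\nu\,b_P^\top y_P-\nu^2b_P^\top K_Pb_P .$$
Put $\beta=\nu(m-1)/(n-1)\in[0,1]$, with $\beta=0$ if $n=1$. The right side has mean
$$2b^\top y-\beta\,b^\top Kb-(\nu-\beta)\sum_jK_{jj}b_j^2\ \ge\ 2b^\top y-b^\top(K+\nu\,\mathrm{Id})b .$$
Maximize over $b$. ∎

**Lemma 7.** *Let $n\ge m$, $0<\varepsilon\le1$ and $I^*=I(X;T_{i+1:i+n})$. Then*
$$I_{i+n}-I_i\le(1+\varepsilon)^2\,\frac{n+m}{mw^2}\Big(I^*+\frac m\varepsilon\Big)+\frac m\varepsilon .$$

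*Proof.* Number the steps of the block $1,\dots,n$. Let $\xi,Z,Y\in\mathbb R^n$ be its errors, noises and centered answers, and let $K$ be the matrix of its list of queries. Put $\nu=n/m$ and $\Omega=K+\nu\,\mathrm{Id}$. For $y\in\mathbb R^n$, define $\hat y_1=0$ and
$$\hat y_j=\Omega_{j,1:j-1}\,(\Omega_{1:j-1,1:j-1})^{-1}\,y_{1:j-1}.$$
These coefficients depend only on the first $j$ queries of the block. Thus $\hat Y_j=\hat\xi_j+\hat Z_j$ is a valid predictor in (2), and $\hat Z_j$ is independent of $Z_j$.

The Cholesky factorization gives $y^\top\Omega^{-1}y=\sum_j(y_j-\hat y_j)^2/\kappa_j$, where the pivots satisfy $0<\kappa_j\le\Omega_{jj}\le\nu+1$. Therefore
$$\|y-\hat y\|^2\le(\nu+1)\,y^\top\Omega^{-1}y.\tag{3}$$

First take $y=\xi$. A sublist of $m$ queries at independently chosen positions has mutual information at most $I^*$ with $X$. Lemmas 6 and 5 give
$$\mathbb E\|\xi-\hat\xi\|^2\le(\nu+1)(1+\varepsilon)(2I^*+m/\varepsilon).$$
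Next take $y=Z$ in (3), and use $\Omega\succeq\nu\,\mathrm{Id}$:
$$nw^2+\mathbb E\|\hat Z\|^2=\mathbb E\|Z-\hat Z\|^2\le(1+1/\nu)\,nw^2 .$$
Hence $\mathbb E\|\hat Z\|^2\le mw^2$. Finally, (2) gives
$$2w^2(I_{i+n}-I_i)\le\mathbb E\|\xi-\hat\xi-\hat Z\|^2\le(1+\varepsilon)\,\mathbb E\|\xi-\hat\xi\|^2+(1+1/\varepsilon)\,\mathbb E\|\hat Z\|^2 .$$
Substituting the two bounds proves the lemma. ∎

### A.2 Proof of Theorem 2

Let $\varepsilon\le1/4$, $\alpha=\varepsilon(1+\varepsilon)^2<1$ and $w^2\ge2/\varepsilon^2$. Take
$$n=\lfloor\varepsilon mw^2\rfloor-m\ \ge\ \varepsilon(1-\varepsilon)mw^2\ \ge\ m .$$
Since $I^*\le I_{i+n}<\infty$, Lemma 7 gives $I_{i+n}\le(I_i+2m/\varepsilon)/(1-\alpha)$. Pad the last block with dummy queries and iterate:
$$I_k\le\frac{2m}{\varepsilon\alpha}(1-\alpha)^{-\lceil k/n\rceil}\le\frac{2m}{\varepsilon\alpha(1-\alpha)}\exp\Big(\frac{-\log(1-\alpha)}{\varepsilon(1-\varepsilon)}\cdot\frac k{mw^2}\Big).$$
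The first factor in the exponent tends to 1 as $\varepsilon\to0$. Choose $\varepsilon$ so that it is at most $1+\delta$, and apply (1) with $I(X;T_i)\le I_k$. ∎

### A.3 Reduction to fixed noise

Let $\theta=(\theta_x)$ be a finite centered family satisfying (A$_m$) and (B). A *probe* chooses an index $x_i$ as a function of $Y_{1:i-1}$ and observes
$$Y_i=\theta_{x_i}+\chi_iz_i .$$
Here the $\chi_i$ are independent uniform signs, independent of $\theta$. The vector $z\in\mathbb R^k$ is fixed and unknown to the probe.

**Lemma 8.** *Suppose a probe achieves $\mathbb P(\theta_{x_k}^2\ge M)\ge1/2$ for every $z$ with $\|z\|^2\le\rho k$. Then $F_{k,m}\ge(1/\rho+2/M)^{-1}$. If the probe is $r$-step adaptive, the same bound holds for $F^{(r)}_{k,m}$.*

*Proof.* Fix a player with worst-case risk $R<\infty$. Identify the indices of $\theta$ with $\mathbb Z_N$, and name $kN$ queries by pairs $(i,t)\in\{1,\dots,k\}\times\mathbb Z_N$. Independently draw uniform $\mu_{(i,t)}\in[-D,D]$, $\pi_i\in\mathbb Z_N$ and $\chi_i\in\{\pm1\}$. Set
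$$\phi_{(i,t)}=\mu_{(i,t)}+\chi_i\,\theta_{t-\pi_i},$$
and let all other queries be zero.

For each value of $(\mu,\pi,\chi)$ this defines a law in $\mathbb D_m$. Pair it with the adversary who asks $T_i=(i,x_i+\pi_i)$ and gives the probe
$$Y_i=\chi_i(A_i-\mu_{T_i})=\theta_{x_i}+\chi_iZ_i,\qquad\text{where }Z_i=A_i-\phi_{T_i}.$$
Averaging over $(\mu,\pi,\chi)$ gives $\mathbb EY_i^2\le R$.

Let $\mathcal E=\{\|\theta\|_\infty\le\sqrt D,\ \|X\|_\infty\le D-\sqrt D\}$, so that $\mathbb P(\mathcal E)\to1$ as $D\to\infty$. Given any $(\theta,\pi,\chi)$ with $\|\theta\|_\infty\le\sqrt D$, the $kN$ query values have the same constant density on the smaller cube. Hence, under $\mathbb P'=\mathbb P(\cdot\mid\mathcal E)$, the variables $X,\omega,\theta,\pi,\chi$ are independent, and $\pi$ and $\chi$ are still uniform.

The index $x_i$ is a function of $(X,\omega,\theta,\chi_{1:i-1},\pi_{1:i-1})$, and $\pi_i$ is a fresh uniform shift. So under $\mathbb P'$ the list $T_{1:k}$ is independent of $(X,\omega,\theta,\chi)$. The vector $Z$ is a function of $(X,\omega,T_{1:k})$, and is therefore independent of $(\theta,\chi)$. In particular $\chi_i$ is independent of $(\theta_{x_i},Z_i)$, and
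$$\mathbb E'\theta_{x_i}^2+\mathbb E'Z_i^2=\mathbb E'Y_i^2\le R/\mathbb P(\mathcal E).$$

By Markov's inequality, $\mathbb P'(\|Z\|^2\le\rho k)\ge1-R/(\rho\,\mathbb P(\mathcal E))$. Given any such value of $Z$, the probe succeeds with probability at least $1/2-\mathbb P(\|\theta\|_\infty>\sqrt D)$. Letting $D\to\infty$ gives $R\ge\frac M2(1-R/\rho)$, which rearranges to the claim. ∎

### A.4 A planted path among $m$-wise independent Gaussians

Fix $0<\varepsilon\le1/10$. A *schedule* is a sequence of positive integers $g_1,\dots,g_L$ whose partial sums $s_\ell=g_1+\dots+g_\ell$ satisfy
$$\varepsilon s_\ell\le g_{\ell+1}\le s_\ell^2\qquad(1\le\ell<L).$$
Put $s_0=0$. In this subsection, asymptotics are as $g_1\to\infty$, uniformly in $m$, $\ell$ and the rest of the schedule. Constants may depend on $\varepsilon$. Since $s_{\ell+1}\ge(1+\varepsilon)s_\ell$, we have
$$g_\ell\ge\varepsilon s_\ell/2,\qquad\ell=O(\log s_\ell),\qquad\sum_\ell1/g_\ell=o(1).\tag{4}$$

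Take the rooted tree of depth $L$ in which each node of depth $\ell-1$ has $N_\ell=g_\ell2^{mg_\ell}$ children. For $0\le\ell<L$, put
$$d_\ell=\lceil4mg_{\ell+1}/\varepsilon^2\rceil,\qquad B_\ell=(1+\varepsilon)mg_{\ell+1}\log2,\qquad h_\ell=\lfloor(1-\varepsilon)s_\ell\rfloor .$$
Let $G$ be standard normal and $\Psi(t)=\mathbb P(|G|>t)$. Put $t_\ell=\Psi^{-1}(2^{-h_\ell})$ and $a_\ell=\mathbb E[G\mid G>t_\ell]$. Then $a_\ell\ge a_0=\sqrt{2/\pi}$ and $t_\ell\le a_\ell\le t_\ell+1$. The Gaussian tail estimate gives
$$a_\ell^2=(2\log2+o(1))(1-\varepsilon)s_\ell\qquad(\ell\ge1).\tag{5}$$

**Lemma 9 (planted path).** *For large $g_1$ there exist*

- *fixed codebooks $\mathcal C_\ell\subset\{\pm1\}^{d_\ell}$ of size at most $e^{B_\ell}$, each word carrying a label in $\{1,\dots,N_{\ell+1}\}$, and*
- *random vectors $\theta_v\in\mathbb R^{d_\ell}$ at the nodes of depth $\ell<L$, and random scalars $\theta_v$ at the leaves,*

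*such that any $m$ distinct coordinates in the tree are independent standard normals. Moreover, with probability $1-o(1)$ there are a root-to-leaf path $v_0,\dots,v_L$ and words $c_\ell\in\mathcal C_\ell$ for which $\theta_{v_L}^2\ge mg_L$ and, for every $\ell<L$:*

1. *the label of $c_\ell$ is the index of $v_{\ell+1}$ among the children of $v_\ell$;*
2. *$\langle c_\ell,\theta_{v_\ell}\rangle\ge(1-\varepsilon)a_\ell d_\ell$, and $\langle c,\theta_{v_\ell}\rangle\le2\varepsilon a_\ell d_\ell$ for every other $c\in\mathcal C_\ell$;*
3. *$\|\theta_{v_\ell}\|\le3a_\ell\sqrt{d_\ell}$.*

*Proof.* We use $\sum_{j\le m}\binom dj\le(ed/m)^m$ for $d\ge m$ several times.

**Step 1: binary strings.** Give each node $v$ of depth $1\le\ell<L$ an independent uniform *seed* $\eta_v\in\mathbb F_2^{mg_\ell}$. Let $W_v\in\mathbb F_2^{ms_\ell}$ be the concatenation of the seeds on the path to $v$, including $\eta_v$. For each *entry* $(v,j)$, $1\le j\le d_\ell$, draw an independent uniform matrix $H_{v,j}\in\mathbb F_2^{h_\ell\times ms_\ell}$ and put
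$$U_{v,j}=H_{v,j}W_v .$$
These strings vanish along any path of zero seeds. We now make them exactly $m$-wise independent by redrawing them at a small fraction of the nodes.

A *test* consists of between 1 and $m$ distinct entries, each with a nonzero binary vector $\alpha_{v,j}$ of the same length as $U_{v,j}$. Its *form* is $\sum\alpha_{v,j}^\top H_{v,j}W_v$, regarded as a linear function of the seeds. Its *span* is the set of its nodes and their ancestors, excluding the root. A *tip* is a node of the span with no child in the span.

Put $J=\lfloor4/\varepsilon\rfloor$. Call $v$ *bad* if either of the following holds. Both conditions depend only on the matrices.

- (b1) Some test with at most $\varepsilon m/4$ entries, all at $v$, has a form that does not involve $\eta_v$.
- (b2) Some test with at most $J$ tips, of which $v$ is a deepest one, has zero form.

Every test with zero form has an entry at a bad node. To see this, note that the seed of a tip appears only in the terms at that tip. If no tip satisfies (b1), each tip therefore carries more than $\varepsilon m/4$ entries. There are then at most $J$ tips, and a deepest one satisfies (b2).

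Replace the strings at bad nodes by fresh independent uniform strings. Given the matrices, the linear map from the seeds to any $m$ of the other strings is onto, because no nontrivial combination of its coordinates vanishes. So the strings $U_{v,j}$ are now uniform and $m$-wise independent.

**Step 2: bad nodes are rare.** Fix $v$ of depth $\ell$. We have $d_\ell=O(ms_\ell^2)$, and $\varepsilon h_\ell/4\le g_\ell/2$ by (4). Thus (b1) has probability at most
$$(ed_\ell/m)^m\,2^{\varepsilon mh_\ell/4}\,2^{-mg_\ell}\le2^{-mg_\ell/2+O(m\log s_\ell)} .$$

For (b2), give a node of depth $i$ the weight $2^{-mg_i}$, and give a set of nodes the product of their weights. In the form of a fixed test, the coefficient vector of each seed in the span is uniform. These vectors are independent, since they use disjoint columns of the matrices. So the probability that the form is zero equals the weight of the span.

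A span that occurs in (b2) has at most $J\ell$ nodes. It is obtained from the path to $v$, which has weight $2^{-ms_\ell}$, by successively attaching at most $J$ descending paths. Each has at most $J\ell+1$ possible attachment points and at most $\ell$ possible lengths. For a given point and length, the paths have total weight
$$\prod_iN_i2^{-mg_i}=\prod_ig_i\le s_\ell^{\,\ell},$$
where $i$ runs over the depths of the new nodes. By (4), all these spans together have weight at most
$$2^{-ms_\ell}\big(1+(J\ell+1)\,\ell\,s_\ell^{\,\ell}\big)^J=2^{-ms_\ell+O(\log^2s_\ell)} .$$
Each such span has $O(ms_\ell^3)$ entries, so it is the span of at most $2^{mh_\ell+O(m\log s_\ell)}$ tests. Hence (b2) has probability at most $2^{-\varepsilon ms_\ell+O(m\log^2s_\ell)}$. Altogether,
$$\mathbb P(v\text{ is bad})\le e^{-\Omega(g_\ell)}.\tag{6}$$

**Step 3: codebooks.** Fix $0\le\ell<L$, and write $d=d_\ell$ and $g=g_{\ell+1}$. Put
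$$p=\lceil\log_2N_{\ell+1}\rceil,\qquad q=\lceil m\log_2(ed/m)\rceil+2 .$$
Then $p+q=(1+o(1))mg$, so $2^{p+q}\le e^{B_\ell}$. Draw a uniform matrix $\Gamma=[\Gamma'\ \Gamma'']\in\mathbb F_2^{d\times(p+q)}$, where $\Gamma''$ has $q$ columns.

Any $m$ rows of $\Gamma''$ are linearly independent, except with probability $(ed/m)^m2^{-q}\le1/4$. By Hoeffding's inequality, $\sum_j(-1)^{(\Gamma y)_j}\le\varepsilon d$ for all $y\ne0$, except with probability $e^{B_\ell-2mg}\le1/4$. Fix $\Gamma$ with both properties.

Encode the child indices by distinct vectors $b\in\mathbb F_2^p$. Let $\mathcal C_\ell$ consist of the words $(-1)^{\Gamma'b+\Gamma''y}$ with $y\in\mathbb F_2^q$, each labelled by its child index $b$. Words from different pairs $(b,y)$ have inner product at most $\varepsilon d$.

**Step 4: the Gaussian variables.** Give the leaves independent standard normal values. At a node $v$ of depth $\ell<L$, set
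$$|\theta_{v,j}|=\Psi^{-1}\big(2^{-h_\ell}(U_{v,j}+V_{v,j})\big).$$
Here $U_{v,j}$ is read as a binary integer, with $U_{v,j}=0$ at the root, and the $V_{v,j}$ are fresh independent uniform variables on $(0,1)$.

A node of depth $L-1$ *points* to its leaf of largest absolute value. Any other internal node points to its first child with zero seed, or to its first child if there is none. The sign vector of $\theta_v$ is the word $(-1)^{\Gamma'b_v+\Gamma''y_v}\in\mathcal C_\ell$, where $b_v$ is the pointer and $y_v$ is fresh and uniform.

By Step 1 the magnitudes are $m$-wise independent half-normal variables, and they are independent of the leaf values. Given everything except the $y_v$, any $m$ signs are independent and uniform, by the choice of $\Gamma''$. Thus any $m$ coordinates are independent standard normals.

**Step 5: the path.** Follow the pointers from the root, and let $c_\ell$ be the sign vector at $v_\ell$. Property 1 holds by construction.

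For $1\le\ell<L$, the node $v_{\ell-1}$ is selected independently of the seeds of depth $\ell$. It has no child with zero seed with probability $(1-2^{-mg_\ell})^{N_\ell}\le e^{-g_\ell}$. Likewise $\theta_{v_L}^2<mg_L$ has probability at most $e^{-g_L}$, because $\mathbb P(G^2\ge x)\ge2^{-x}$ for large $x$. The path is independent of the matrices, so (6) applies to its nodes. By (4), with probability $1-o(1)$ all strings on the path are zero and $\theta_{v_L}^2\ge mg_L$.

On this event, condition on everything except the $V_{v,j}$. Then
$$\theta_{v_\ell,j}=c_{\ell,j}(a_\ell+\zeta_j),$$
where the $a_\ell+\zeta_j$ are independent and have the law of $G$ given $G>t_\ell$. Every exponential tilt of this law is a unit-variance normal law truncated to a half-line, and so has variance at most 1. Hence $\mathbb Ee^{u\zeta_j}\le e^{u^2/2}$ for all real $u$.

It follows that $|\sum_jc_jc_{\ell,j}\zeta_j|\le\varepsilon a_\ell d_\ell$ for all $c\in\mathcal C_\ell$, except with probability
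$$2\exp\big(B_\ell-\varepsilon^2a_\ell^2d_\ell/2\big)\le2\exp\big((1.1\log2-4/\pi)\,mg_{\ell+1}\big)\le2e^{-g_{\ell+1}/2}.$$
Together with Step 3, this gives property 2. By Chebyshev's inequality, $\|\zeta\|^2\le2d_\ell$ except with probability $O(1/d_\ell)$. This gives property 3, since $\sqrt2\le2a_\ell$. By (4), the failure probabilities sum to $o(1)$. ∎

A *stage* of length $n$ at a node of depth $\ell$, where $d_\ell$ divides $n$, probes the coordinates of that node cyclically. Let $j(i)$ be the coordinate read at its $i$th step. The stage selects a word $c\in\mathcal C_\ell$ maximizing $\sum_{i\le n}c_{j(i)}Y_i$, and moves to the child named by its label.

**Lemma 10 (decoding).** *Fix $\theta$ with a path as in Lemma 9. Consider a stage of length $n$ at $v_\ell$, and let $z'$ be the part of $z$ that it uses. If*
$$\|z'\|\sqrt{2B_\ell}\le(1-6\varepsilon)a_\ell n,\tag{7}$$
*then the stage moves to $v_{\ell+1}$ with probability at least $1-2e^{-\varepsilon^2B_\ell}$.*

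*Proof.* The score of $c$ is $\frac n{d_\ell}\langle c,\theta_{v_\ell}\rangle+\sum_ic_{j(i)}\chi_iz'_i$. By property 2, the first term for $c_\ell$ exceeds that for any other word by at least $(1-3\varepsilon)a_\ell n$.

Put $\Delta=\|z'\|\sqrt{2B_\ell}$. By Hoeffding's inequality, the second term for $c_\ell$ is at least $-\varepsilon\Delta$, except with probability $e^{-\varepsilon^2B_\ell}$. It is at most $(1+\varepsilon)\Delta$ for all words, except with probability $e^{B_\ell-(1+\varepsilon)^2B_\ell}\le e^{-\varepsilon^2B_\ell}$. Finally, (7) gives $(1+2\varepsilon)\Delta<(1-3\varepsilon)a_\ell n$. ∎

### A.5 Proof of Theorem 1

**Upper bound.** Take $w^2=m\Lambda^{r/(r+1)}$. Pad each batch to length $k\ge m$ with dummy queries whose answers are ignored. For a batch that starts after step $i$, we have $I^*\le I_i$. Lemma 7 with $\varepsilon=1$ gives
$$I_{i+k}+m\le\Big(2+\frac{8k}{mw^2}\Big)(I_i+m)\le10\,\Lambda^{1/(r+1)}(I_i+m).$$
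Every query is determined by the answers in the first $r$ batches. Its mutual information with $X$ is therefore at most $10^rw^2$, and (1) gives the bound.

**Lower bound.** If $\Lambda\ge1$ is bounded in terms of $r$, the claim follows from Theorem 3(a), proved below. Otherwise use Lemma 9 with
$$\varepsilon=1/10,\qquad L=r,\qquad g_\ell=g^\ell,\qquad g=\lfloor c\Lambda^{1/(r+1)}\rfloor,$$
where $c>0$ is small and depends on $r$. For large $\Lambda$ this is a schedule. Put $\rho=M=mg^r$.

The probe starts at the root, runs $r$ stages, and then asks for the leaf it has reached in all remaining steps. The length $n$ of stage $\ell$ is the largest multiple of $d_\ell$ not exceeding $(k-1)/r$. Since $d_\ell=O(mg^r)=o(k)$, we have $n\ge k/(2r)$.

By (5), $B_\ell/a_\ell^2=O(mg)$ for $\ell\ge1$, and the same bound holds for $\ell=0$. So if $\|z\|^2\le\rho k$, then
$$\frac{2B_\ell\|z\|^2}{a_\ell^2n^2}=O\Big(\frac{r^2g^{r+1}}{\Lambda}\Big)=O(r^2c^{r+1}).$$
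For small $c$, (7) therefore holds at every stage. By Lemmas 9 and 10, the probe ends with $\theta_{x_k}^2\ge M$ with probability $1-o(1)$. It is $r$-step adaptive, so Lemma 8 gives $F^{(r)}_{k,m}\ge mg^r/3$. ∎

### A.6 Proof of Theorem 3

**Part (a).** Lemma 8 with a single standard normal, $M=1/4$ and $\rho=1$ gives $F^{(1)}_{k,m}\ge1/9$. So we may assume that $k$ is large.

Let $G\sim\mathcal N(0,\mathrm{Id}_{k-1})$ and $\theta_x=\langle x,G\rangle$, where $x$ ranges over a finite $1/k$-net of the unit sphere that contains the coordinate vectors. Probe the $k-1$ coordinates, obtaining a vector $Y$, and then probe a net point nearest to $Y/\|Y\|$.

Uniformly over $\|z\|^2\le k^{3/2}$, we have $\|G\|^2=(1+o_P(1))k$ and $\sum_i\chi_iz_iG_i=O_P(k^{3/4})$. Thus $\langle Y,G\rangle=(1+o_P(1))k$ and $\|Y\|\le(1+o_P(1))k^{3/4}$. It follows that $\theta_{x_k}^2\ge\sqrt k/2$ with probability tending to one. Lemma 8 with $\rho=\sqrt k$ gives $F^{(1)}_{k,m}\ge\sqrt k/5$.

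**Part (b).** Fix $0<\varepsilon\le1/10$ and let $\lambda=\log\Lambda\to\infty$. All estimates are uniform in $m$.

*Parameters.* Put $g_1=\lceil\sqrt\lambda\rceil$, and put $g_{\ell+1}=\lceil\varepsilon s_\ell\rceil$ as long as $s_\ell<\Lambda\lambda^{-3/2}$. Let $L-1$ be the first index at which this inequality fails, and put $g_L=\lceil\Lambda/(\varepsilon\lambda)\rceil$. For large $\Lambda$ this is a schedule, with $s_{L-1}\asymp\Lambda\lambda^{-3/2}$ and $L-2\le\lambda/\log(1+\varepsilon)$. Define
$$\gamma=\frac{\varepsilon(1+\varepsilon)}{(1-\varepsilon)(1-7\varepsilon)^2\log(1+\varepsilon)},\qquad\rho=\frac{k}{(1+5\varepsilon)\gamma m\lambda},\qquad n_\ell=\frac{2\rho B_\ell}{(1-7\varepsilon)^2a_\ell^2}.$$
Note that $\gamma\ge1$, and that $\gamma\to1$ as $\varepsilon\to0$.

By (5), $n_\ell=(1+o(1))\gamma\rho m\log(1+\varepsilon)$ for $1\le\ell\le L-2$. Both $n_0$ and $n_{L-1}$ have order $\rho m\sqrt\lambda$. Consequently
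$$\sum_{\ell<L}n_\ell\le\frac{(1+o(1))k}{1+5\varepsilon},\qquad\min_\ell n_\ell=\Omega(k/\lambda).\tag{8}$$
Also $\max_\ell a_\ell^2=O(\Lambda\lambda^{-3/2})=o(\rho)$, and so $d_\ell/n_\ell=O(a_\ell^2/\rho)=o(1)$. We may therefore choose a multiple $p_\ell$ of $d_\ell$ in $[\varepsilon n_\ell,2\varepsilon n_\ell]$.

*The probe.* Start at the root and run one stage at each depth. Numbering the steps within a stage from 1, end stage $\ell$ at the first multiple $n$ of $p_\ell$ for which
$$\sum_{i\le n}\big(2-Y_i^2/\rho\big)\ge n_\ell.\tag{9}$$
If a leaf is reached within $k-1$ steps, probe it in all remaining steps.

Fix $z$ with $\|z\|^2\le\rho k$, and fix $\theta$ with a path as in Lemma 9.

*The probe stays on the path.* Suppose stage $\ell$ starts at $v_\ell$ and ends after $n$ steps. Then (9) gives $n\ge n_\ell/2$ and
$$\sum_{i\le n}Y_i^2\le\rho(2n-n_\ell)\le\rho n^2/n_\ell .$$
By property 3 and the triangle inequality, the noise $z'$ in this stage satisfies
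$$\|z'\|\le n\sqrt{\rho/n_\ell}+3a_\ell\sqrt n\le(1+o(1))\,n\sqrt{\rho/n_\ell}.$$
By the definition of $n_\ell$, this implies (7). So the stage can end only at a length for which (7) holds.

Condition on the history before the stage. The set of such lengths is then deterministic, and by (8) it has $O(\lambda)$ elements. The signs $\chi_i$ still to come are independent and uniform. Apply Lemma 10 to each of these lengths, and sum over the $O(\lambda)$ stages. The probability of ever leaving the path is at most $O(\lambda^2)e^{-\Omega(\sqrt\lambda)}=o(1)$.

*The probe finishes in time.* Suppose that it stays on the path but has not reached a leaf after $k-1$ steps. In any stage, finished or not, the sum in (9) is at most $n_\ell+2p_\ell$. Indeed, it was below $n_\ell$ at the preceding multiple of $p_\ell$, and each term is at most 2. Summing over the stages and using (8),
$$\sum_{i<k}\big(2-Y_i^2/\rho\big)\le(1+o(1))\frac{1+4\varepsilon}{1+5\varepsilon}\,k.\tag{10}$$
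On the other hand, these steps consist of complete cycles and at most one incomplete cycle, and $d_\ell\le k$. Property 3 gives
$$\sum_{i<k}\theta_{x_i}^2\le18k\max_\ell a_\ell^2=o(\rho k).$$
Since $\|z\|^2\le\rho k$, it follows that $\sum_{i<k}Y_i^2\le(1+o(1))\rho k$. The left side of (10) is then at least $(1-o(1))k$, a contradiction.

*Conclusion.* With probability $1-o(1)$, uniformly in $z$, the last query is $v_L$ and $\theta_{x_k}^2\ge mg_L\ge\rho/\varepsilon$. Lemma 8 with $M=\rho/\varepsilon$ gives, for all sufficiently large $\Lambda$,
$$F_{k,m}\ge\frac{\rho}{1+2\varepsilon}=\frac1{(1+2\varepsilon)(1+5\varepsilon)\gamma}\cdot\frac k{m\log\Lambda}.$$
The first factor tends to 1 as $\varepsilon\to0$. ∎
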